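# Nearly tight communication bounds for polynomially conditioned linear inequalities and equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties each hold part of a system of $n$ homogeneous linear inequalities in $m$ variables whose cone of solutions has thickness at least $\rho$. For large $m$ and $1/\rho$ and for $m\le n\le 2^m$, we show that the number of bits they must exchange to find a solution is
$$\min\Big\{\frac{\log n}{\rho^2},\ \frac{\sqrt{m\log n}}{\rho},\ m^2\Big\},$$
up to a factor $(1/\rho)^{o(1)}$ and logarithms of this quantity. The middle term is $\sqrt m$ times the iteration bound of the smooth perceptron algorithm. The lower bound holds for all randomized interactive protocols. It rests on a theorem about equations: solving an $m\times m$ linear system shared by two parties takes $m^{2-o(1)}$ bits already at condition number $O(m)$ and constant relative residual.

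**Key words:** perceptron algorithm, communication complexity, condition number, random subspaces

## 1 Introduction

Given a matrix $A=[a_1\ \cdots\ a_n]\in\mathbb R^{m\times n}$ with unit columns, the perceptron problem asks for a vector $y$ such that
$$A^{\mathrm T}y>0. \tag{1}$$
Its difficulty is governed by the thickness $\rho(A):=\max_{\|y\|=1}\min_j a_j^{\mathrm T}y$. Rosenblatt's algorithm [23] needs at most $1/\rho(A)^2$ iterations [22]. The smooth perceptron algorithm of Soheili and Peña [24] needs $\mathcal O(\sqrt{\log n}/\rho(A))$. Rescaling [14] makes the dependence on $\rho(A)$ logarithmic at a cost polynomial in $m$.

Whether such a rate is best possible depends on what an iteration may do. For instance, about $\rho(A)^{-2/3}$ matrix-vector products suffice (see [18]), and deterministic algorithms need that many [19]. We study a measure that does not restrict the steps at all. The columns of $A$ are divided between two parties who know that $\rho(A)\ge\rho$. Computation is free, and only the bits exchanged are counted.

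Our main result, Theorem 1, determines this cost for $m\le n\le2^m$ and large $m$ and $1/\rho$. Up to a factor $(1/\rho)^{o(1)}$ and logarithms, it is
$$Q:=\min\Big\{\frac{\log n}{\rho^2},\ \frac{\sqrt{m\log n}}{\rho},\ m^2\Big\}. \tag{2}$$
Thus both the $1/\rho$ and the $\sqrt{\log n}$ in the bound of [24] belong to the problem itself, until the cost reaches that of a cutting-plane method. In particular, $m$ inequalities of thickness $m^{-3/2}$ require $m^{2-o(1)}$ bits, nearly as many as sending the whole system. Theorem 2 gives the corresponding lower bound $m\min\{\kappa,m\}^{1-o(1)}$ for equations with condition number $\kappa$.

Protocols for distributed linear separation appear in [5, 11], and in [8] for points from a finite set known to both parties. The $\Omega(m^2)$ bound of Dagan, Kur and Shamir [10] is for a single pass over the data. Quadratic lower bounds for interactive protocols concern equations over finite fields [20] or real systems with no polynomial bound on the condition number [26]; see [15] for later work. For well-conditioned optimization, the two-party lower bound of Tsitsiklis and Luo [25] is linear in $m$ up to a logarithm, and Alistarh and Korhonen [1] leave the dependence on the condition number open. That dependence is known for algorithms restricted to linear spans [3] or to matrix-vector products [7, 13].

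The key fact behind our lower bound is geometric. Suppose each party holds a uniformly random $k$-dimensional subspace of $\mathbb R^{2k}$. A conversation of $k^{2-\varepsilon}$ bits cannot convince them that the smallest angle between the subspaces is not far below its typical size $1/k$. We prove this by repeatedly passing to a smaller pair of subspaces that is almost as random as the original pair. Braverman, Hazan, Simchowitz and Woodworth [7] used the exact self-similarity of a Wishart matrix under matrix-vector queries. Here it has to survive arbitrary messages.

Section 2 presents a smooth perceptron protocol and states the main theorems. Section 3 relates inequalities to equations and equations to angles. Section 4 proves the theorems from two lemmas, and Section 5 proves the harder of the two.

## 2 Smooth perceptron protocol

A *protocol* may use shared randomness, any number of rounds, and arbitrary measurable local computation. Its cost is the largest number of bits it exchanges. On each admissible input, party 2 must output a correct answer with probability at least $2/3$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

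**Assumption 1** *The columns of $A$ have norm one, each is held by one party, and $\rho(A)\ge\rho$. Both parties know $m$, $n$ and $\rho$.*

We use the entropy smoothing of [24], with one extra term that keeps the function nonnegative. Let $\beta:=20+\log n$ and
$$\Psi(y):=\log\Big(1+\sum_{j=1}^n e^{\beta-a_j^{\mathrm T}y}\Big),\qquad v(y):=-\nabla\Psi(y).$$
If $\Psi(y)\le\beta$, then $y$ solves (1). Also $v(y)=\sum_jx_ja_j$ with $x_j=e^{\beta-a_j^{\mathrm T}y-\Psi(y)}$ and $\sum_jx_j<1$.

In the following protocol the parties exchange one directional derivative per iteration. It combines the random directions of [21] with the coupling scheme of [2]. The step $\eta$ is a small absolute constant, $T:=\lceil C\sqrt{m\beta}/\rho\rceil$, and $\epsilon:=1/T$.

**Smooth Perceptron Protocol**

**begin**
  $y_0:=0$; $z_0:=0$;
  **for** $k=0,1,\dots,T-1$
    $\theta_k:=\frac2{k+2}$; $\ u_k:=(1-\theta_k)y_k+\theta_kz_k$;
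    draw shared uniform $g_k\in\{-1,1\}^m$ and $\zeta_k\in[0,1]$;
    $s_k:=\epsilon\lfloor\langle v(u_k),g_k\rangle/\epsilon+\zeta_k\rfloor$;
    $y_{k+1}:=u_k+\eta s_kg_k$; $\ z_{k+1}:=z_k+\frac{\eta(k+1)}{2m}s_kg_k$;
  **end**
**end**

The loss in our lower bounds is a power of
$$\omega(k):=\exp\big(2\sqrt{\log k\,\log\log k}\big)=k^{o(1)}.$$

**Theorem 1** *Assume that $m$ and $1/\rho$ exceed an absolute constant and that $m\le n\le2^m$. Under Assumption 1, problem (1) has a protocol of cost $\mathcal O(Q\log^2(Q/\rho))$. Every protocol for it has cost at least*
$$Q\,/\,\omega(\min\{m,1/\rho\})^{12}.$$

**Theorem 2** *Suppose party $i$ holds $B_i\in\mathbb R^{m\times m}$, where $\|B_i\|\le1$ and $\|(B_1+B_2)^{-1}\|\le\kappa$, and both know $b\in\mathbb R^m$. Assume $\bar\kappa:=\min\{\kappa,m\}$ is at least an absolute constant $\kappa_0$. Then every protocol that finds $x$ with $\|(B_1+B_2)x-b\|\le\|b\|/2$ has cost at least*
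$$m\bar\kappa\,/\,\omega(\bar\kappa)^{11}.$$

Theorem 2 also applies to optimization. Give the parties the convex quadratics $\|B_1x-w\|^2$ and $\|B_2x+w-b\|^2$ in the variables $(x,w)$. The Hessian of their sum has condition number at most $64\kappa^2$. Reducing the sum to one eighth of its value at the origin solves the problem of Theorem 2. Hence two-party quadratic minimization to constant relative accuracy, in dimension $m$ and at condition number $\chi$, needs $m\min\{\sqrt\chi,m\}^{1-o(1)}$ bits.

## 3 Linear inequalities and the angle between two subspaces

We first encode the problem of Theorem 2, in dimension $d$ and with $\|b\|=1$, as an instance of (1). Split the $d$ coordinates into $h:=\lceil d/\ell\rceil$ blocks of size at most $\ell$. Let $\mathcal N$ be the union of $\frac12$-nets of the unit spheres of the blocks. We can take $|\mathcal N|\le h5^\ell$, and $|\mathcal N|=2d$ when $\ell=1$.

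For $y=(x,w,\tau)\in\mathbb R^{2d+1}$ put $r_1:=B_1x-w$ and $r_2:=B_2x+w-\tau b/\kappa$. Party $i$ holds the inequalities
$$\frac{\tau}{8\kappa\sqrt h}-u^{\mathrm T}r_i>0,\qquad u\in\mathcal N. \tag{3}$$
Their coefficient vectors have norm at most $2$. The point with $\tau=1$ and $r_1=r_2=0$ has norm at most $2$. After normalization, the system therefore has thickness at least
$$1/(32\kappa\sqrt h). \tag{4}$$
Conversely, (3) implies $\tau>0$ and $\|r_i\|\le\tau/(4\kappa)$. Then $\kappa x/\tau$ has residual at most $1/2$.

The hard equations come from subspaces. Write $P_V$ for the orthogonal projector onto $V$, and $V\ominus W$ for the orthogonal complement of $W$ in $V$. Let $E_1,E_2$ be complementary $k$-dimensional subspaces of $\mathbb R^{2k}$, and let $\Pi$ be the projector onto $E_1$ along $E_2$. Direct multiplication gives
$$(P_{E_1}-P_{E_2})^{-1}=\Pi+\Pi^{\mathrm T}-I,\qquad \|(P_{E_1}-P_{E_2})^{-1}\|_F^2=2\|\Pi\|_F^2. \tag{5}$$
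The norm of $\Pi$ is large when the subspaces nearly intersect. For random subspaces and $L\ge1$ define
$$J_L(E_1,E_2):=\mathbb E\min\{\|\Pi\|_F^2/k^2,\ L\}.$$

The *deficiency* $D(E)$ of a random subspace is the relative entropy of its law with respect to the uniform law. For independent uniform subspaces, $\|\Pi\|_F^2/k^2$ is usually bounded but has a heavy tail. The next theorem says that independent subspaces of subquadratic deficiency keep this tail.

**Theorem 3** *Let $k$ be large and $\omega:=\omega(k)$. If $E_1,E_2$ are independent and $D(E_1)+D(E_2)\le k^2/\omega^9$, then $J_{\sqrt\omega}(E_1,E_2)\ge\omega^{1/5}$.*

A solver applied to a random right-hand side detects whether an instance lies in the tail. Theorem 3 then forces its transcript to be long.

## 4 Proof of the main theorems

The upper bound uses the first lemma below, and the lower bounds use the second.

**Lemma 1** *If $\eta$ is a sufficiently small absolute constant, then, conditionally on $u_k$,*
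$$\mathbb E\,\Psi(y_{k+1})\le\Psi(u_k)-\tfrac\eta2\|v(u_k)\|^2+\tfrac\eta2\epsilon^2 .$$

**Proof:** Drop the index $k$, write $v=v(u)$, and put $\sigma^2:=\|v\|^2+\epsilon^2\le2$. The rounding is unbiased, so $\mathbb E[sg]=v$. For a unit vector $a$ we have $|s\,a^{\mathrm T}g|\le\sigma(1+|G|)|G'|$, where $G=v^{\mathrm T}g/\|v\|$ and $G'=a^{\mathrm T}g$ are $1$-subgaussian. The inequality $e^z\le1+z+z^2e^{|z|}$ thus gives, for small $\eta$,
$$\mathbb E\,e^{-\eta s\,a^{\mathrm T}g}\le1-\eta\,a^{\mathrm T}v+C\eta^2\sigma^2 .$$
Since $\Psi(u+\eta sg)-\Psi(u)\le\sum_jx_j(e^{-\eta s\,a_j^{\mathrm T}g}-1)$, the expected change is at most $-\eta\|v\|^2+C\eta^2\sigma^2$. Take $C\eta\le1/2$. ■

**Lemma 2** *There are constants $c_0,C_0$ with the following property. Let $t$ be a multiple of $10$ with $C_0\le t\le c_0k$, and let $1\le L\le k$. Let $E_1,E_2\subset\mathbb R^{2k}$ be independent random $k$-dimensional subspaces with $D_0:=D(E_1)+D(E_2)\le t^2$. Then there are independent random $(t/2)$-dimensional subspaces $E_1',E_2'\subset\mathbb R^t$ such that*
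$$D(E_1')+D(E_2')\le C_0(\log k)\Big(\frac{t^2}{k^2}D_0+e^{-t}\Big),\qquad J_L(E_1',E_2')\le C_0J_L(E_1,E_2).$$

We use two facts about standard Gaussian matrices. First, the singular values of a $q\times q'$ matrix with $q\le q'$ lie within $\sqrt q+u$ of $\sqrt{q'}$, except with probability $2e^{-u^2/2}$ [12]. Second, if $M$ is square and $z$ is a fixed unit vector, then $\|M^{-1}z\|$ and $\|z^{\mathrm T}M^{-1}\|$ have the law of $1/|g|$ with $g\sim N(0,1)$. This holds because the norm of a row of $M^{-1}$ is the reciprocal of the distance from a column of $M$ to the span of the others.

**Proof of Theorem 3:** Let $L:=\sqrt\omega$ and $k_0:=k$. While $k_j\ge\omega^2$, apply Lemma 2 with a multiple $t$ of $10$ in $[k_j/\omega,2k_j/\omega]$, and put $k_{j+1}:=t/2$. There are $s\le\log k/\log\omega$ steps, and $\omega/2\le k_s<\omega^2$.

Let $\delta_j$ be the larger of $\omega^{-9}$ and the total deficiency at stage $j$ divided by $k_j^2$. Then $\delta_{j+1}\le8C_0(\log k)\delta_j$. Since $(8C_0\log k)^s\le\sqrt\omega$, we have $\delta_j\le\omega^{-8}$ throughout. This also verifies the hypothesis $D_0\le t^2$ at each step. The last pair has deficiency at most $\omega^{-4}$. By Pinsker's inequality, it is within $\omega^{-2}$ of a uniform pair in total variation.

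A uniform pair of dimension $q$ is spanned by the halves of a square standard Gaussian matrix $M=[Z_1\ Z_2]$. Then $\Pi$ is $Z_1$ times the first $q$ rows of $M^{-1}$, and $\sigma_{\min}(Z_1)\ge\sqrt q/4$ except with probability $2e^{-cq}$. By concavity of the minimum, the uniform pair has
$$J_L\ge\mathbb E\min\{1/(16g^2),L\}-2Le^{-cq}\ge\sqrt L/6-2Le^{-cq}.$$
So the last pair has $J_L\ge\omega^{1/4}/7$. As $C_0^s=\omega^{o(1)}$, the first pair has $J_L\ge\omega^{1/5}$. ■

**Proof of Theorem 2:** Suppose there is a protocol of cost $\mathcal C$. Put
$$k:=\lfloor\bar\kappa/(4\omega(\bar\kappa))\rfloor,\quad \omega:=\omega(k),\quad L:=\sqrt\omega,\quad \mu:=1/(\omega k),\quad s:=\lfloor m/(4k)\rfloor .$$
Give party $i$ independent uniform $k$-dimensional subspaces $E_{i1},\dots,E_{is}$ of $\mathbb R^{2k}$. Draw shared standard complex Gaussian vectors $b_j\in\mathbb C^{2k}$, and consider
$$(P_{E_{1j}}-P_{E_{2j}}+\mathrm i\mu I)\,x_j^*=b_j,\qquad j=1,\dots,s. \tag{6}$$
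Divide by $2$, separate real and imaginary parts, and pad with an identity block. The result is an admissible instance, since its inverse has norm at most $2/\mu\le\kappa$.

*Refinement.* The parties keep a common approximate residual $b'$, initially the right-hand side. In one trial they run the protocol on $b'$. Party 2 sends its output $x'$, replaced by $0$ if $\|x'\|>k^2\|b'\|$. Then both send $B_ix'$. All three vectors are rounded to accuracy $k^{-9}\|b'\|$, which takes $\mathcal O(m\log k)$ bits. If the new approximate residual has norm at most $0.6\|b'\|$, they keep it and add $x'$ to the current solution $x$.

Each trial is accepted with probability at least $2/3$, and the rounding errors form a geometric series. After $\mathcal O(\log k)$ trials, $\|x-x^*\|\le k^{-6}\|(b_1,\dots,b_s)\|$ with probability at least $1-k^{-2}$. The total cost is
$$\mathcal C'=\mathcal O\big((\mathcal C+m\log k)\log k\big).$$
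For a uniformly random block $j$, Markov's inequality gives $\|x_j-x_j^*\|\le k$ except with probability $2k^{-2}$.

*The test.* Let $\Pi$ be the projector of block $j$. For a fixed unit vector $z$, the Gaussian representation in the previous proof gives $\|\Pi z\|\le\|Z_1\|\|M^{-1}z\|$. Moreover $\Pi^{\mathrm T}$ has the same law as $\Pi$. By (5), there is thus an absolute constant $\gamma$ with $\Pr[\|x_j^*\|\le\gamma k]\ge0.9$. The event $\mathcal B:=\{\|x_j\|\le(\gamma+1)k\}$ has probability at least $0.8$.

Let $\lambda_l$ be the eigenvalues of $P_{E_{1j}}-P_{E_{2j}}$, and put $w_l:=1/(\lambda_l^2+\mu^2)$ and $w:=\sum_lw_l$. By (5),
$$w\ge\min\{\|\Pi\|_F^2,\ 1/(2\mu^2)\}\ge k^2\min\{\|\Pi\|_F^2/k^2,\ L\}.$$
Given the subspaces, $\|x_j^*\|^2=\sum_lw_le_l$ with independent standard exponential variables $e_l$. Hence, for $u>0$,
$$\Pr[\|x_j^*\|^2\le u]\le e\prod_l(1+w_l/u)^{-1}\le eu/w .$$
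Taking $u=(\gamma+2)^2k^2$, we get
$$\mathbb E\big[1_{\mathcal B}\min\{\|\Pi\|_F^2/k^2,L\}\big]\le e(\gamma+2)^2+2Lk^{-2}\le C. \tag{7}$$

*Information.* Let $\mathcal T$ consist of the transcript, the shared randomness and $j$. It determines $\mathcal B$, and the inputs of the two parties are independent given $\mathcal T$. The transcript carries at most $\mathcal C'$ nats about the $2s$ independent subspaces. By superadditivity of information, as in [6], the conditional deficiencies of $E_{1j}$ and $E_{2j}$ have expected sum at most $\mathcal C'/s$.

By Markov's inequality and (7), some value of $\mathcal T$ in $\mathcal B$ gives an independent pair with total deficiency at most $4\mathcal C'/s$ and $J_L\le4C<\omega^{1/5}$. Theorem 3 forces $4\mathcal C'/s>k^2/\omega^9$. So $\mathcal C'\ge c\,m\bar\kappa/\omega(\bar\kappa)^{10}$, and the bound on $\mathcal C$ follows for large $\bar\kappa$. ■

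**Proof of Theorem 1:** *Lower bound.* Let $\ell:=\lfloor\frac14\log n\rfloor$ if $n\ge\rho^{-4}$, and $\ell:=1$ otherwise. Put
$$h_0:=\lfloor(32\kappa_0\rho)^{-2}\rfloor,\quad d:=\min\{\lfloor m/4\rfloor,\ell h_0\},\quad h:=\lceil d/\ell\rceil,\quad \kappa:=1/(32\rho\sqrt h).$$
Then $\kappa_0\le\min\{\kappa,d\}\le\min\{m,1/\rho\}$ and $\ell\le d$. System (3) has at most $m$ variables and at most $n$ inequalities, and by (4) its thickness is at least $\rho$. Pad it with unused variables and repeated inequalities. Since $h\le2d/\ell$,
$$d\min\{\kappa,d\}\ge c\min\{\ell/\rho^2,\ \sqrt{m\ell}/\rho,\ m^2\}.$$
The last minimum is at least $Q/(8\log\min\{m,1/\rho\})$. This is clear if $n\ge\rho^{-4}$ or $\rho<m^{-2}$. Otherwise $\log n\le8\log\min\{m,1/\rho\}$. Now apply Theorem 2 in dimension $d$.

*Upper bound, first two terms of (2).* If $m>C\log n/\rho^2$, a shared random projection reduces the dimension to $\mathcal O(\log n/\rho^2)$ and keeps the thickness above $\rho/2$ with probability $0.99$ [4]. Its transpose maps solutions back. We may therefore assume $m=\mathcal O(\log n/\rho^2)$ and run the protocol of Section 2.

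Choose $y^*$ with $\|y^*\|\le2\beta/\rho$ and $a_j^{\mathrm T}y^*\ge2\beta$ for all $j$, so that $\Psi(y^*)\le1$. Let $\alpha_k:=\eta(k+1)/(2m)$ and $\Lambda_k:=\sum_{l<k}\alpha_l$. Then $\theta_k=\alpha_k/\Lambda_{k+1}$ and $m\alpha_k^2\le\eta\Lambda_{k+1}$. With $v=v(u_k)$, convexity gives
$$\Lambda_{k+1}\Psi(u_k)+\alpha_k\langle v,z_k-y^*\rangle\le\Lambda_k\Psi(y_k)+\alpha_k\Psi(y^*).$$
Conditionally on the past we also have
$$\mathbb E\|z_{k+1}-y^*\|^2\le\|z_k-y^*\|^2+2\alpha_k\langle v,z_k-y^*\rangle+m\alpha_k^2(\|v\|^2+\epsilon^2).$$
By these bounds and Lemma 1, the expectation of $\Lambda_k(\Psi(y_k)-\Psi(y^*))+\frac12\|z_k-y^*\|^2$ grows by at most $\eta\Lambda_{k+1}\epsilon^2$ in step $k$. Therefore
$$\mathbb E\,\Psi(y_T)\le1+\frac{8m\beta^2}{\eta\rho^2T^2}+\eta T\epsilon^2\le\frac\beta5 .$$
Since $\Psi\ge0$, the vector $y_T$ solves (1) with probability at least $4/5$.

To compute $s_k$, each party sends the logarithm of its share of $\sum_je^{\beta-a_j^{\mathrm T}u_k}$ and the corresponding weighted mean of $a_j^{\mathrm T}g_k$. These four numbers are bounded by a polynomial in $T$, and $\langle v(u_k),g_k\rangle$ is an $\mathcal O(\sqrt m)$-Lipschitz function of them. As $\zeta_k$ is uniform, $\mathcal O(\log T)$ bits determine $s_k$ except with probability $1/(100T)$. The cost is $\mathcal O(T\log T)$.

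*Upper bound, third term.* We use the center of gravity method, as in [25], starting from the unit ball. If the centroid $y$ has $a_j^{\mathrm T}y\le0$, the owner of $a_j$ sends a vector $\tilde a$ within $\rho/8$ of it. Both parties keep the half $\{y':\tilde a^{\mathrm T}(y'-y)\ge0\}$. If $z$ attains $\rho(A)$, the ball of radius $\rho/4$ about $z/2$ is never cut. Each cut multiplies the volume by at most $1-1/e$ [17]. There are thus $\mathcal O(m\log(1/\rho))$ cuts of $\mathcal O(m\log(1/\rho))$ bits each. ■

## 5 Proof of Lemma 2

For a random vector or linear map $Z$, let $D(Z)$ be its relative entropy with respect to the standard Gaussian law. Write $D(Z\mid\mathcal F)$ for the expected deficiency of the conditional law. The space containing $Z$ may depend on $\mathcal F$. We use the following standard facts.

**(F1)** The expected relative entropy of conditional laws is at most that of the joint laws. Conditioning on less information does not increase $D(Z\mid\mathcal F)$. If some orthogonal coordinates of $Z$ are revealed or discarded, the expected deficiency of the rest is at most that of $Z$. Revealing a discrete variable adds at most its entropy.

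**(F2)** If $\nu$ has relative entropy $\Delta$ with respect to $\nu_0$, then $\mathbb E_\nu f\le\Delta+\log\mathbb E_{\nu_0}e^f$. In particular, an event of $\nu_0$-probability at most $e^{-u}$ has $\nu$-probability at most $(\Delta+1)/u$.

**(F3)** Suppose all singular values of a standard Gaussian matrix lie in an interval with probability at least $1/2$. Then the probability that $j$ of them are at distance at least $u$ from that interval is at most $e^{-ju^2/2}$. This follows from Gaussian concentration, because the vector of singular values is $1$-Lipschitz in the Frobenius norm.

**(F4)** If $G$ is injective with condition number $\chi$ and $\mathbb EP_Y\preceq\lambda I$, then $\mathbb EP_{GY}\preceq\chi^2\lambda I$. Indeed, $P_{GY}\preceq\sigma_{\min}(G)^{-2}GP_YG^{\mathrm T}$.

The next lemma is an analogue, for subspaces, of the density-restoring step of [16].

**Lemma 3** *Let $Y$ be a random $s$-dimensional subspace of $\mathbb R^q$ with $D(Y)\le\Delta$, and let $r\ge1$ be an integer. Assume $s,r<q/2$. Then there is a fixed subspace $W$ with $\dim W\le r$ such that $\tilde Y:=P_{W^\perp}Y$ satisfies*
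$$\mathbb EP_{\tilde Y}\preceq\tfrac8q\big(s+\tfrac\Delta r\big)I.$$

**Proof:** Start with $W=\{0\}$, and let $q':=\dim W^\perp\ge q/2$. If the bound fails, there is a unit vector $w\in W^\perp$ such that $\xi:=\|P_{\tilde Y}w\|^2$ has mean greater than $\frac8q(s+\Delta/r)$.

Under the uniform law, $\xi$ times an independent $\chi^2_{q'}$ variable is $\chi^2_s$. Jensen's inequality then gives $\mathbb Ee^{q'\xi/4}\le2^{s/2}$ under that law. By (F2), the actual law of $\xi$ has relative entropy greater than $\Delta/r$.

Under the uniform law, $P_{w^\perp}\tilde Y$ is uniform and independent of $\xi$, by invariance under the orthogonal maps fixing $w$. Relative entropy with respect to a product law is superadditive. So adding $w$ to $W$ lowers $D(\tilde Y)$ by more than $\Delta/r$. This can happen fewer than $r$ times. ■

**Lemma 4** *Let $Z$ be a random linear map and $V$ an independent random subspace of its domain. Let $W$ be a fixed subspace such that $\tilde V:=P_{W^\perp}V$ satisfies $\mathbb EP_{\tilde V}\preceq\lambda I$. Then $V':=V\cap W^\perp$ satisfies*
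$$D\big(Z|_{V'}\ \big|\ V,\ Z|_{V\ominus V'}\big)\le\lambda D(Z).$$

**Proof:** We use the Gaussian entropy form of the Brascamp–Lieb inequality (see [9]): if a random vector $X$ is independent of a random subspace $S$ with $\mathbb EP_S\preceq\lambda I$, then $D(P_SX\mid S)\le\lambda D(X)$. To see this, write deficiency as the integral of relative Fisher information along the Ornstein–Uhlenbeck flow. The score of a projection is a conditional expectation of the projected score, so the inequality holds for the integrands.

Now $V'\subset\tilde V$ and $V\ominus V'\subset W\oplus(\tilde V\ominus V')$. By (F1), the quantity to be bounded is at most $D(Z|_{\tilde V}\mid V,Z|_W)$. Applying the inequality above conditionally on $Z|_W$ bounds this by $\lambda D(Z|_{W^\perp}\mid Z|_W)\le\lambda D(Z)$. ■

**Proof of Lemma 2:** We reveal information about $E_1$ and $E_2$ in stages, keeping them conditionally independent. At the end we fix one good outcome. Put $p:=\lfloor k/4\rfloor$ and $r:=t/10$.

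The *ideal experiment* is the same construction with $E_1,E_2$ uniform. The real experiment has a density $f_1(E_1)f_2(E_2)$ with respect to it, and relative entropy $D_0$. Statements about dimensions hold almost surely.

*Step 1: a small window.* For $i=1,2$, choose a uniform $p$-dimensional subspace $N_i\subset E_i^\perp$. Put
$$H_i:=N_i^\perp,\qquad H:=H_1\cap H_2,\qquad K_i:=H_i\ominus H .$$
Draw $Z_i:\mathbb R^k\to H_i$ from the standard Gaussian law conditioned to have range $E_i$. Its singular values are independent of its range. So the event $\mathcal W$ that all singular values of $Z_1$ and $Z_2$ lie in $[\sqrt k/4,3\sqrt k]$ fails with probability at most $4e^{-ck}$.

Let $X_i:=\ker(P_{K_i}Z_i)$, so that $Z_iX_i=E_i\cap H$. Make two choices, in this order.

1. Choose a uniform $t$-dimensional $R_2\subset X_2$. Put $Y_1:=Z_2R_2$, $S_1:=K_1\oplus Y_1$ and $X_1':=\ker(P_{S_1}Z_1)$.
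2. Choose a uniform $t$-dimensional $R_1\subset X_1'$. Put $Y_2:=Z_1R_1$, $S_2:=K_2\oplus Y_2$ and $X_2':=\ker(P_{S_2}Z_2)$.

Since $Y_2\perp Y_1$, we also have $R_2\subset X_2'$. Define
$$V_i:=X_i\ominus X_i',\qquad U:=H\ominus(Z_1X_1'+Z_2X_2'),\qquad \Theta_i:=H_i\ominus(S_i\oplus Z_iX_i').$$
Their dimensions are $t$, $2t$ and $k-p$. Both $Y_1$ and $Y_2$ lie in $Z_1X_1'+Z_2X_2'$, so $U\subset\Theta_i$. Finally, put
$$T_i:=P_{S_i}Z_i|_{X_i'^\perp},\qquad Z_i^\circ:=P_{\Theta_i}Z_i|_{X_i'^\perp},\qquad \hat Z_i:=P_UZ_i^\circ|_{V_i}.$$
The map $T_i$ is a bijection onto $S_i$, and $V_i=T_i^{-1}Y_i$.

Let $\mathcal F_i:=(N_i,S_i,P_{S_i}Z_i,Z_i|_{X_i'})$ and $\mathcal F:=(\mathcal F_1,\mathcal F_2,R_1,R_2)$. Once $N_1,N_2$ are known, $\mathcal F$ is generated by adaptive linear measurements of $Z_1$ and $Z_2$. In the ideal experiment, given $\mathcal F$, the maps $Z_i$ are therefore independent, and $Z_i$ is a Gaussian conditioned on the linear equations recorded in $\mathcal F_i$. In particular, $Z_i^\circ$ is standard Gaussian.

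Multiplying by $f_1f_2$ gives three conclusions for the real experiment:

- $Z_1$ and $Z_2$ are independent given $\mathcal F$;
- $Z_i$ is independent of $\mathcal F$ given $\mathcal F_i$;
- $D(Z_i^\circ\mid\mathcal F_i)\le D_0$.

*Step 2: the position of the window is nearly uniform.* The ideal experiment is invariant under orthogonal maps of $\mathbb R^{2k}$. Those acting only on $\Theta_i$ fix $(\mathcal F_i,Y_i)$. So in the ideal experiment $U$ is uniform in $\Theta_i$ given $(\mathcal F_i,Y_i)$. By (F1),
$$D(U\mid\mathcal F_i,Y_i)\le t^2. \tag{8}$$

We claim that the law of $(\mathcal F_i,Y_i)$ has relative entropy at most $3t^2$ with respect to a law with the following property:

$(*)$ $Y_i$ is uniform in $S_i$ given $\mathcal F_i$, and $T_i$ has the singular values of a standard Gaussian matrix with $p+t$ rows and $k$ or $k-t$ columns.

For $i=1$ the ideal law has this property. Indeed, given $N_1$, the pair $(K_1,Y_1)$ is independent of $Z_1$ and invariant under orthogonal maps of $H_1$.

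For $i=2$, let $\mathcal G:=(N_2,S_2,R_2,Z_2|_{R_2})$ and $\tilde Z:=Z_2|_{R_2^\perp}$, and consider the ideal experiment. Orthogonal maps acting only on $S_2$ fix $\mathcal G$, so $Y_2$ is uniform in $S_2$ given $\mathcal G$. Given $(\mathcal G,Y_2)$, the map $P_H\tilde Z$ is standard Gaussian and independent of the $p\times(k-t)$ matrix $G:=P_{K_2}\tilde Z$. The law of $G$ is invariant under right rotations, and $GG^{\mathrm T}$ is Wishart with $k$ degrees of freedom rather than $k-t$. Hence $\tilde Z$ has a density $\phi\propto\det(GG^{\mathrm T})^{t/2}$ with respect to the standard Gaussian law.

Let $\nu_0$ be the law of $(\mathcal G,Y_2,\tilde Z)$ obtained by dropping the factor $\phi$. It has property $(*)$, because $\mathcal F_2$ is a function of $(\mathcal G,\tilde Z)$. Under $\nu_0$, the determinant is a product of independent chi-square variables with $2\alpha_j:=k-t-j$ degrees of freedom, $0\le j<p$. Since $\alpha_j\ge k/4$ and $(\log\Gamma)''(\alpha)\le2/\alpha$ for $\alpha\ge1$,
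$$\log\mathbb E_{\nu_0}\phi^2=\sum_{j<p}\log\frac{\Gamma(\alpha_j+t)\,\Gamma(\alpha_j)}{\Gamma(\alpha_j+t/2)^2}\le\sum_{j<p}\frac{t^2}{2\alpha_j}\le t^2 .$$
By (F2), the real expectation of $\log\phi$ is at most $D_0+t^2$. The real law thus has relative entropy at most $2D_0+t^2\le3t^2$ with respect to $\nu_0$. This proves the claim.

Each of the following events now has probability at least $0.99$:

(a) the law of $Y_i$ given $\mathcal F_i$ has deficiency at most $300t^2$;

(b) at most $r$ singular values of $T_i$ lie outside $[\sqrt k/4,2\sqrt k]$;

(c) the law of $U$ given $(\mathcal F_i,Y_i)$ has deficiency at most $100t^2$.

For (a) and (c), use the claim, (8) and Markov's inequality. For (b), fact (F3) bounds the failure probability under $(*)$ by $e^{-crk}$. Then (F2) bounds the real one by $Ct/k$, which is at most $0.01$ when $c_0$ is small.

Events (a) and (b) are determined by $\mathcal F_i$, and (c) by $(\mathcal F_i,Y_i)$. The quantities below are defined on these events and count as zero elsewhere.

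*Step 3: most of the window has small deficiency.* Fix $i$, drop it from the notation except in $\mathcal F_i$, and condition on $\mathcal F_i$. Let $W_0\subset S$ be spanned by the left singular vectors of the exceptional singular values in (b). Apply Lemma 3 to the projection of $Y$ onto $S\ominus W_0$. This gives $W_S\supset W_0$ of dimension at most $2r$ such that the projection $\tilde Y$ of $Y$ onto $S\ominus W_S$ has $\mathbb EP_{\tilde Y}\preceq C(t/k)I$.

Put $W:=T^{-1}W_S$, and take $W^\perp$ inside $X'^\perp$. The map $\bar T:=P_{S\ominus W_S}T|_{W^\perp}$ has adjoint $T^{\mathrm T}|_{S\ominus W_S}$. Its singular values therefore lie in $[\sqrt k/4,2\sqrt k]$. Moreover $\bar TP_{W^\perp}=P_{S\ominus W_S}T$. It follows that
$$\|P_{W^\perp}v\|\le\tfrac4{\sqrt k}\|Tv\|\qquad\text{for all }v\in X'^\perp, \tag{9}$$
and that $P_{W^\perp}V=\bar T^{-1}\tilde Y$. By (F4) and Lemma 4, the subspace $V':=V\cap W^\perp$ satisfies
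$$D\big(Z^\circ|_{V'}\ \big|\ \mathcal F_i,\ Y,\ Z^\circ|_{V\ominus V'}\big)\le C(t/k)D_0 .$$

Now condition on $Y$ as well. Lemma 3 applied to $U$ gives $W'\subset\Theta$ of dimension at most $r$. Put $U':=U\cap W'^\perp$. Since $U$ is independent of $Z^\circ$ given $(\mathcal F_i,Y)$, Lemma 4 applies to the transpose of $Z^\circ|_{V'}$, conditionally on $Z^\circ|_{V\ominus V'}$. It gives a second factor $Ct/k$.

Restore the index $i$. Reveal $\mathcal F$ and all entries of each $\hat Z_i$ outside the block
$$G_i:=P_{U_i'}\hat Z_i|_{V_i'} .$$
By (F1) and the conclusions of Step 1, the two blocks are conditionally independent, and their expected deficiencies have sum
$$D_1\le C(t/k)^2D_0 .$$

*Step 4: the new subspaces.* We first remove the large singular values of $G_1$. Let $j_0$ be the number that exceed $5\sqrt t$. Reveal $j_0$ and the corresponding right singular vectors, each rounded to a $(1/k)$-net of size at most $(3k)^t$.

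For a Gaussian block, (F3) gives $\Pr[j_0\ge j]\le e^{-2jt}$. By (F2), $t\,\mathbb Ej_0\le D_1+2e^{-t}$. The conditional entropy of $j_0$ is at most $t\,\mathbb Ej_0+\log\sum_{j\ge0}e^{-tj}$. So this revelation raises the total expected deficiency to at most
$$D_2:=C(\log k)(D_1+e^{-t}).$$
Also $j_0>r$ has probability at most $0.01$ when $c_0$ is small and $C_0$ is large. On $\mathcal W$, every $v\in V_1'$ orthogonal to the rounded vectors satisfies
$$\|G_1v\|\le\big(5\sqrt t+3\sqrt k\cdot\sqrt t/k\big)\|v\|\le6\sqrt t\,\|v\|. \tag{10}$$

Let $\mathcal A$ be the event that $j_0\le r$ and that (a), (b), (c) hold for both $i$. It is determined by the revealed data and has probability at least $0.9$. We work on $\mathcal A$.

The subspace $U_*:=U_1'\cap U_2'$ has codimension at most $2r$ in $U$. Reveal $P_{U\ominus U_*}\hat Z_i$. Using the revealed data, choose $V_i^+\subset V_i'$ of dimension $t/2$ such that $\hat Z_iV_i^+\subset U_*$, with $V_1^+$ orthogonal to the rounded vectors. This is possible because at most $2r+2r+r=t/2$ linear conditions are imposed on $V_i$.

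Reveal $\hat Z_i$ on $V_i\ominus V_i^+$, and put
$$F:=\sum_i\hat Z_i(V_i\ominus V_i^+),\qquad U^+:=U_*\ominus(F\cap U_*),\qquad E_i':=P_{U^+}\hat Z_iV_i^+ .$$
The space $U^+$ is determined by the revealed data.

To find its dimension, write $u\in U$ as $Z_1x_1+Z_2x_2$. Then $Z_1x_1=u-Z_2x_2$ lies in $H_1\cap H_2$, so $x_1\in X_1$. Likewise $x_2\in X_2$. With $v_i:=P_{V_i}x_i$, projection onto $U$ gives
$$u=\hat Z_1v_1+\hat Z_2v_2 . \tag{11}$$
Thus $[\hat Z_1\ \hat Z_2]$ is a bijection from $V_1\times V_2$ onto $U$. Consequently $U_*$ is the direct sum of $\hat Z_1V_1^+$, $\hat Z_2V_2^+$ and $F\cap U_*$. So $\dim U^+=t$, and $E_1',E_2'$ are complementary subspaces of $U^+$ of dimension $t/2$.

Each revelation depended only on one party's map and on earlier revelations. Hence $E_1'$ and $E_2'$ are conditionally independent. The range of a standard Gaussian map is uniform, so by (F1) their expected deficiencies have sum at most $D_2$.

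*Step 5: the new projector.*Let $\Pi'$ be the projector of $U^+$ onto $E_1'$ along $E_2'$. Take $u\in U^+$ in (11), and put $v_i^+:=P_{V_i^+}v_i$. The vector $\sum_i\hat Z_i(v_i-v_i^+)$ lies in $F\cap U_*$. Therefore $\Pi'u=P_{U^+}\hat Z_1v_1^+$.

We have $T_1v_1=P_{S_1}Z_1x_1=P_{Y_1}\Pi u$. Since $V_1^+\subset W^\perp$, inequalities (10) and (9) give, on $\mathcal A\cap\mathcal W$,
$$\|\Pi'u\|\le6\sqrt t\,\|v_1^+\|\le24\sqrt{t/k}\;\|P_{Y_1}\Pi u\| .$$
Condition on $N_1,N_2,Z_1,Z_2$, which determine $\Pi$ and $\mathcal W$. Then $Y_1$ is the image under $Z_2$ of a uniform $t$-dimensional subspace of $X_2$. On $\mathcal W$, fact (F4) gives $\mathbb EP_{Y_1}\preceq C(t/k)I$. The conditional mean of $1_{\mathcal A}\|\Pi'\|_F^2/(t/2)^2$ is thus at most $C\|\Pi\|_F^2/k^2$. By Jensen's inequality,
$$\mathbb E\Big[1_{\mathcal A}\min\big\{\|\Pi'\|_F^2/(t/2)^2,\ L\big\}\Big]\le CJ_L(E_1,E_2)+4Le^{-ck}\le C'J_L(E_1,E_2).$$
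The last step uses $L\le k$ and $J_L\ge1/k$, which holds because $\|\Pi\|_F^2\ge k$.

Since $\Pr[\mathcal A]\ge0.9$, Markov's inequality yields an outcome of the revealed data in $\mathcal A$ for which $D(E_1')+D(E_2')\le4D_2$ and $J_L(E_1',E_2')\le4C'J_L(E_1,E_2)$. Fix this outcome and identify $U^+$ with $\mathbb R^t$. ■
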